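# A Chaining Estimator with Optimal Rates for Misspecified Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study density estimation under the logarithmic loss when the data are i.i.d. from an arbitrary distribution. The benchmark is a $\beta$-Hölder ball of densities on $[0,1]^d$ that are bounded away from zero. For $d>2\beta$, the minimax excess risk was only known to lie between $n^{-2\beta/(2\beta+d)}$ and $n^{-\beta/d}$. We determine it up to constants for all $\beta$ and $d$. It is of order $n^{-2\beta/(2\beta+d)}$ when $d<4\beta$ and $n^{-\beta/(d-\beta)}$ when $d>4\beta$. When $d=4\beta$, it carries a logarithmic factor whose exponent depends on whether $\beta$ is an integer. We obtain the minimax cumulative regret as well. The optimal estimator mixes a coarse fit with undersmoothed kernel estimates at many scales. No estimator with values in the model attains its rate when $d>2\beta$.

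## 1 Introduction

A statistician observes independent points $X_1,\dots,X_n$ drawn from an unknown distribution $P$ on $\mathcal X=[0,1]^d$. She outputs a probability density $\hat q$ and incurs the loss $-\log\hat q(X)$ on a fresh point $X\sim P$. Nothing is assumed about $P$, which need not even have a density. Her goal is to do almost as well as the best element of the Hölder class
$$
\mathcal F=\Big\{f:\ \textstyle\int f=1,\quad f\ge b,\quad \|f-1\|_\beta\le L\Big\},
$$
where $\beta>0$, $L>0$ and $b\in(0,1)$ are fixed (the norm is defined in Section 1.4). The *minimax excess risk* and the *minimax regret* are
$$
R_n=\inf_{\hat q}\sup_P\sup_{f\in\mathcal F}\mathbb E\int\log\frac f{\hat q}\,dP,
\qquad
\mathrm{Reg}_n=\inf_{(\hat q_t)}\sup_P\sup_{f\in\mathcal F}\mathbb E\sum_{t=1}^n\log\frac{f(X_t)}{\hat q_t(X_t)},
$$
where $\hat q_t$ may depend on $X_1,\dots,X_{t-1}$ only. Set $p=d/\beta$. We prove that
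$$
R_n\asymp\frac{\mathrm{Reg}_n}{n}\asymp\rho_n:=
\begin{cases}
n^{-2/(p+2)}&\text{if }p<4,\\
n^{-1/3}(\log n)^{1/3}&\text{if }p=4\text{ and }\beta\in\mathbb N,\\
n^{-1/3}\log n&\text{if }p=4\text{ and }\beta\notin\mathbb N,\\
n^{-1/(p-1)}&\text{if }p>4.
\end{cases}
\tag{1}
$$

This problem lies between two classical ones. If $P$ has a density in $\mathcal F$, the minimax rate is $n^{-2/(p+2)}$ for every $p$ (Yang and Barron, 1999). If the observations form an arbitrary deterministic sequence, the minimax regret $\Gamma_n$ obeys an entropy integral bound (Opper and Haussler, 1999; Cesa-Bianchi and Lugosi, 2001). Applied to a fine net of $\mathcal F$, it gives
$$
\frac{\Gamma_n}n\lesssim\inf_{0<\alpha<\gamma\le1}\Big\{\alpha+\frac{\gamma^{-p}}n+\frac1{\sqrt n}\int_\alpha^\gamma\varepsilon^{-p/2}\,d\varepsilon\Big\}.
\tag{2}
$$
Averaging the forecasts shows that $R_{n-1}\le\mathrm{Reg}_n/n\le\Gamma_n/n$, so these results settle the case $p<2$. The right-hand side of (2) is of order $n^{-1/2}\log n$ for $p=2$ and $n^{-1/p}$ for $p>2$. To our knowledge, no better upper bound on $R_n$ was available. In particular, the rate was unknown for Lipschitz densities in every dimension $d\ge2$.

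By (1), the rates per observation compare as follows.

| Data | $p<2$ | $2<p<4$ | $p>4$ |
|---|---|---|---|
| i.i.d. with density in $\mathcal F$ | $n^{-2/(p+2)}$ | $n^{-2/(p+2)}$ | $n^{-2/(p+2)}$ |
| i.i.d. from an arbitrary $P$ | $n^{-2/(p+2)}$ | $n^{-2/(p+2)}$ (new) | $n^{-1/(p-1)}$ (new) |
| arbitrary sequence | $n^{-2/(p+2)}$ | $n^{-1/p}$ | $n^{-1/p}$ |

Thus misspecification leaves the rate unchanged if and only if $d<4\beta$. When $d>4\beta$, the three settings have three different exponents.

### 1.1 Why an estimator that stays in the model is not enough

The class $\mathcal F$ is convex. It therefore contains the maximum likelihood estimator, its penalized versions, and the predictive density of any prior on $\mathcal F$. Proposition 7 shows that every estimator with values in $\mathcal F$ has worst-case excess risk at least of order $n^{-1/p}$.

The reason is that $P$ may have oscillations of constant size at a fine spatial scale $h$. The best $f\in\mathcal F$ follows all of them, with amplitude $h^\beta$. The sample reveals only a fraction of them. To catch up, an estimator must follow that fraction with a much larger amplitude than $\mathcal F$ allows.

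### 1.2 Building an estimator by chaining undersmoothed estimates

We first explain the construction informally at a single scale. Suppose that $\log(f/g)$ is bounded by $\varepsilon$ and constant on each of $D$ cells, where $g$ is a known density. Let $\mathrm{KL}$ be the divergence from $P$ to $g$ on this partition.

- For any $a>0$, the advantage of $f$ over $g$ is at most $a\,\mathrm{KL}+O(\varepsilon^2/a)$.
- Mixing $g$ with a histogram, which receives weight $a$, gains about $a\,\mathrm{KL}$. The sampling noise costs about $a^2D/n$.

The unknown divergence cancels, and the best $a$ leaves an excess risk of order $(\varepsilon^4D/n)^{1/3}$. This improves on the contribution $\varepsilon\sqrt{D/n}$ of the same scale to (2) whenever $\varepsilon^2<D/n$. We use the device at all such scales at once, and handle the coarser ones by exponential weights.

The main difficulty is that the noise is integrated against $P$, which may be far more concentrated than $g$. We show that the additional noise due to this concentration can be paid for by halving the mixture weights in the analysis.

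### 1.3 Relation to earlier work and contributions

**Learning with misspecified models.** Feder and Polyanskiy (2021) studied $\mathrm{Reg}_n$ for general classes. For Gaussian location models, they showed that it agrees with its well-specified counterpart up to $o(1)$. Mourtada and Gaïffas (2022) showed the benefit of leaving the model in parametric problems. Bilodeau, Foster and Roy (2023) obtained rates for large classes of conditional densities in the well-specified case.

The closest work is that of Rakhlin, Sridharan and Tsybakov (2017) on regression with the square loss. For classes of entropy $\varepsilon^{-p}$ with $p>2$, they proved an upper bound of order $n^{-1/p}$, and exhibited a class with a lower bound of order $n^{-1/(p-1)}$. Our lower bound for $p>4$ is the density analogue of theirs. The main novelty here lies in the matching upper bounds and in the critical case.

**Techniques that we borrow.** Two-level chaining for the logarithmic loss appears in Opper and Haussler (1999) and Cesa-Bianchi and Lugosi (2001). We use the form that Gaillard and Gerchinovitz (2015) gave it for online regression. There, exponential weights run over a coarse net, and the loss is linearized near each net point so that every finer scale gets its own learning rate. Our mixture weights play the role of those learning rates.

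The coarse level is the progressive mixture rule (Barron, 1987; Catoni, 2004). Interpolating frequency estimates of several resolutions goes back to Jelinek and Mercer (1980), and each of our kernel estimates is one step of the iteration of Richardson (1972) and Lucy (1974). The lower bounds use Ingster's $\chi^2$ computation (Ingster and Suslina, 2003). In one case they also use a stopping argument from matching theory (Ajtai, Komlós and Tusnády, 1984; Talagrand, 2014).

**Contributions and outline.** Section 2 defines the estimator and bounds its risk on a general sample space. Section 3 derives the upper bounds in (1). Section 4 proves the lower bounds and describes how the rate depends on the amount of misspecification. Appendix A gives a version of the estimator that needs no net, and Appendix B contains the remaining proofs.

### 1.4 Notation and standard facts

Let $\ell=\lceil\beta\rceil-1$. For a function $u$ on $\mathcal X$ or on $\mathbb R^d$, set
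$$
\|u\|_\beta=\max_{|\alpha|\le\ell}\|\partial^\alpha u\|_\infty+\max_{|\alpha|=\ell}\ \sup_{x\ne y}\frac{|\partial^\alpha u(x)-\partial^\alpha u(y)|}{|x-y|^{\beta-\ell}} .
$$
The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d,\beta,L,b$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of Lebesgue $L^2$, and $\|P-Q\|_1\le2$ for the total variation norm. Densities are defined at every point. An undefined risk counts as $+\infty$.

We use the Donsker–Varadhan inequality: for every bounded function $y$,
$$
\mathrm{KL}(P,Q)\ge\int y\,dP-\log\int e^y\,dQ .
$$

We also use two facts about $\mathcal F$. First, $\|\log f\|_\beta\le C$ on $\mathcal X$, because $b\le f\le1+L$. By Whitney's extension theorem (Stein, 1970, Chapter VI) and a smooth cutoff, $\log f$ extends to a function $u_f$ on $\mathbb R^d$ that is supported in $[-1,2]^d$ and satisfies $\|u_f\|_\beta\le L_1$, for a constant $L_1$. Second, for $\gamma\le1$, the set $\{u_f:f\in\mathcal F\}$ contains a $\gamma$-net of itself in sup norm with log-cardinality at most $C\gamma^{-p}$ (Kolmogorov and Tikhomirov, 1961).

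## 2 The Chained Interpolation Estimator

In this section $\mathcal X$ may be any measurable space, and densities are taken with respect to a fixed measure on it.

### 2.1 Preliminary: multi-scale interpolation around a fixed density

An *averaging operator of resolution $D$* consists of a probability space $(\mathcal Z,\nu)$ and a measurable kernel $\kappa:\mathcal X\times\mathcal Z\to[0,D]$ such that $\int\kappa(x,z)\,\nu(dz)=1$ for all $x$. In particular $D\ge1$. It maps a bounded function $v$ on $\mathcal Z$ to
$$
Av(x)=\int\kappa(x,z)\,v(z)\,\nu(dz).
$$
For example, a partition into $D$ cells gives such an operator, with $\nu$ uniform over the cells and $\kappa(x,z)=D\,\mathbb 1\{x\in z\}$.

For a probability measure $Q$ on $\mathcal X$, let $\widetilde Q$ be the probability measure on $\mathcal Z$ with $\nu$-density
$$
\frac12\Big(1+\int\kappa(x,z)\,Q(dx)\Big).
$$
This density lies in $[1/2,D]$. Fix a density $g$ with bounded logarithm, and let $G$ be the corresponding distribution. By Fubini's theorem,
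$$
\int Av\,d(P-G)=2\int v\,d(\widetilde P-\widetilde G).
\tag{3}
$$
With $\delta_x$ the point mass at $x$, define
$$
M[Q](x)=\int\frac{d\widetilde Q}{d\widetilde G}(z)\ \widetilde{\delta_x}(dz).
$$
The identity $\int\widetilde{\delta_x}\,Q(dx)=\widetilde Q$ yields three properties, the last one by Jensen's inequality.

- **(a)** $\int M[Q]\,dG=1$.
- **(b)** $M[Q](x)=\int H(x,x')\,Q(dx')$, where $H(x,x')=M[\delta_{x'}](x)\in[1/(2D),2D]$.
- **(c)** $\int\log M[P]\,dP\ge\mathrm{KL}(\widetilde P,\widetilde G)$.

Now take averaging operators $A_0,\dots,A_K$ with resolutions $D_0,\dots,D_K$, and index the objects above by $k$. Let $a_0,\dots,a_K>0$ satisfy
$$
\sum_{k=0}^Ka_k\le\frac12,\qquad\sum_{k=0}^Ka_kD_k\le\frac n{16}.
\tag{4}
$$
Let $P_n$ be the empirical measure of $X_1,\dots,X_n$. The *interpolated estimate around $g$* is
$$
\hat q_g=g\cdot\Big(1+\sum_{k=0}^Ka_k\big(M_k[P_n]-1\big)\Big).
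\tag{5}
$$
It is a probability density by (a) and (4).

**Theorem 1.** *Assume (4). For every distribution $P$ and all bounded measurable functions $v_0,\dots,v_K$,*
$$
\mathbb E\int\log\frac{\hat q_g}{g}\,dP\ \ge\ \sum_{k=0}^K\int A_kv_k\,d(P-G)-4\sum_{k=0}^K\frac{s_k^2}{a_k}-\frac{16}n\sum_{0\le j\le k\le K}a_ja_kD_j ,
$$
*where*
$$
s_k^2=\min\Big\{\|v_k\|_\infty^2,\ \ e^{4\|v_k\|_\infty/a_k}\int v_k^2\,d\widetilde G_k\Big\}.
$$

Neither error term depends on $P$.

**Proof.** *Part 1: removing the sampling noise.* Fix $x$. Write $\hat Z=\hat q_g(x)/g(x)$ and $M_k=M_k[P](x)$. By (b),
$$
Z:=\mathbb E\hat Z=1+\sum_ka_k(M_k-1).
$$
Both $\hat Z$ and $Z$ are at least $1/2$. For $y,z>0$ we have
$$
\log\frac yz\ge1-\frac zy=\frac{y-z}z-\frac{(y-z)^2}{yz}.
$$
Hence $\mathbb E\log\hat Z\ge\log Z-2\operatorname{Var}(\hat Z)/Z$.

Set $\zeta_k=(8/n)\sum_{j\le k}a_jD_j$, which is at most $1/2$ by (4). By (b) and independence,
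$$
\begin{aligned}
2\operatorname{Var}(\hat Z)&\le\frac2n\int\Big(\sum_ka_kH_k(x,x')\Big)^2P(dx')\\
&\le\frac4n\sum_ka_k\int H_k(x,x')\sum_{j\le k}a_jH_j(x,x')\,P(dx')\ \le\ \sum_ka_k\zeta_kM_k .
\end{aligned}
$$
Define
$$
Z'=1+\sum_ka_k(1-\zeta_k)(M_k-1),
$$
so that $\sum_ka_k\zeta_kM_k=Z-Z'+\sum_ka_k\zeta_k$. Note that $Z'$ is a convex combination of $1,M_0,\dots,M_K$. Using $Z\ge1/2$, and then the concavity of the logarithm twice, we get
$$
\begin{aligned}
\mathbb E\log\hat Z&\ge\log Z+\frac{Z'-Z}Z-2\sum_ka_k\zeta_k\\
&\ge\log Z'-2\sum_ka_k\zeta_k\\
&\ge\sum_ka_k(1-\zeta_k)\log M_k-2\sum_ka_k\zeta_k .
\end{aligned}
$$
We integrate over $x\sim P$ and apply (c). Since divergences are nonnegative and $1-\zeta_k\ge1/2$,
$$
\mathbb E\int\log\frac{\hat q_g}g\,dP\ge\sum_k\frac{a_k}2\,\mathrm{KL}(\widetilde P_k,\widetilde G_k)-\frac{16}n\sum_{j\le k}a_ja_kD_j .
\tag{6}
$$

*Part 2: comparing each divergence with a linear term.* Apply the Donsker–Varadhan inequality to $y=4v_k/a_k$. By (3),
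$$
\frac{a_k}2\,\mathrm{KL}(\widetilde P_k,\widetilde G_k)\ge\int A_kv_k\,d(P-G)-\frac{a_k}2\Psi,
\qquad\text{where}\quad
\Psi=\log\int e^y\,d\widetilde G_k-\int y\,d\widetilde G_k .
$$
Hoeffding's lemma gives $\Psi\le\|y\|_\infty^2/2$. We also have
$$
\Psi\le\int(e^y-1-y)\,d\widetilde G_k\le\frac12e^{\|y\|_\infty}\int y^2\,d\widetilde G_k .
$$
Thus $\Psi\le8s_k^2/a_k^2$, and the theorem follows from (6). ∎

### 2.2 The Chained Interpolation Estimator

The estimator uses $2n$ observations.

> **Input:** a finite set $\mathcal G$ of densities with bounded logarithms, averaging operators $A_0,\dots,A_K$, and weights satisfying (4).
>
> 1. *Fine scales.* For each $g\in\mathcal G$, compute $\hat q_g$ from $X_1,\dots,X_n$ by (5).
> 2. *Coarse scale.* For $t=1,\dots,n$, let $m_t$ be the mixture of the densities $\hat q_g$ with weights proportional to $\prod_{s=1}^{t-1}\hat q_g(X_{n+s})$.
> 3. Output $\hat q=\frac1n\sum_{t=1}^nm_t$.

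**Theorem 2.** *Let $f$ be a density. Suppose that for some $g\in\mathcal G$ and some bounded measurable functions $v_0,\dots,v_K$ and $e$,*
$$
\log\frac fg=\sum_{k=0}^KA_kv_k+e\qquad\text{on }\mathcal X.
\tag{7}
$$
*Then, for every distribution $P$ and with $s_k$ as in Theorem 1,*
$$
\mathbb E\int\log\frac f{\hat q}\,dP\le\frac{\log|\mathcal G|}n+4\sum_k\frac{s_k^2}{a_k}+\frac{16}n\sum_{j\le k}a_ja_kD_j+\|e\|_\infty\|P-G\|_1 .
$$

**Remark.** The decomposition (7) is used only in the analysis. The estimator never tries to recover the increments $v_k$. This is why it can use resolutions $D_k$ much larger than $n$, as it does when $p>4$.

**Proof.** *Part 1: fine scales.* Since $\int\log(f/g)\,dG\le0$, the advantage of $f$ over $g$ is bounded by a linear expression:
$$
\int\log\frac fg\,dP\le\int\log\frac fg\,d(P-G)\le\sum_k\int A_kv_k\,d(P-G)+\|e\|_\infty\|P-G\|_1 .
$$
Subtracting the inequality of Theorem 1 bounds $\mathbb E\int\log(f/\hat q_g)\,dP$ by the last three terms of the claim.

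*Part 2: coarse scale.* The product of the forecasts telescopes:
$$
\prod_{t=1}^nm_t(X_{n+t})=\frac1{|\mathcal G|}\sum_{g'\in\mathcal G}\prod_{t=1}^n\hat q_{g'}(X_{n+t})\ge\frac1{|\mathcal G|}\prod_{t=1}^n\hat q_g(X_{n+t}).
$$
The point $X_{n+t}$ is independent of $(m_t,\hat q_g)$. Taking logarithms and expectations therefore gives $\sum_t\mathbb E\int\log(\hat q_g/m_t)\,dP\le\log|\mathcal G|$. By Jensen's inequality, $\mathbb E\int\log(\hat q_g/\hat q)\,dP\le(\log|\mathcal G|)/n$. ∎

## 3 Optimal rates for Hölder classes

### 3.1 Decomposing a smooth function into box averages

Theorem 2 requires nonnegative kernels, and such kernels have a limited order of approximation. The next lemma shows that this is no obstacle, because the signs can be put in the functions $v_k$. Let $S_hv(x)$ be the average of $v$ over the cube of side $h$ centered at $x$.

**Lemma 3.** *Let $h_0\le1$, $h_k=2^{-k}h_0$ and $\varepsilon_k=h_k^\beta$. Let $u:\mathbb R^d\to\mathbb R$ be supported in $[-1,2]^d$, with $\|u\|_\beta\le2L_1$ and $\|u\|_\infty\le\varepsilon_0$. There are functions $v_0,v_1,\dots$ on $\mathbb R^d$ such that, for all $k$ and $K$,*
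$$
\|v_k\|_\infty\lesssim\varepsilon_k,\qquad\Big\|u-\sum_{k=0}^KS_{h_k}v_k\Big\|_\infty\lesssim\varepsilon_K .
$$
*If $\beta$ is an integer, they also satisfy $\sum_{k\ge0}\varepsilon_k^{-2}\|v_k\|_2^2\lesssim1$.*

The proof is in Appendix B.1. The last property is responsible for the smaller logarithmic factor in (1).

### 3.2 Tuning the estimator

Let $n$ be larger than a suitable constant. We make the following choices.

- **Scales.** Take $h_0=1/\lceil n^{1/(2\beta+d)}\rceil$, and define $h_k,\varepsilon_k$ as in Lemma 3. Put $\gamma=\varepsilon_0\asymp n^{-1/(p+2)}$. Let $K$ be the last index with $\varepsilon_K\ge\rho_n$. Then $\varepsilon_K\asymp\rho_n$ and $K\lesssim\log n$.
- **Net.** Choose $\mathcal G\subset\mathcal F$ so that $\{u_g:g\in\mathcal G\}$ is a $\gamma$-net as in Section 1.4.
- **Operators.** Let $\nu$ be uniform on $[-1/2,3/2]^d$, and let $\kappa_k(x,z)=2^dh_k^{-d}\,\mathbb 1\{|z-x|_\infty\le h_k/2\}$. Then $A_k=S_{h_k}$ on $\mathcal X$, and $D_k=2^d\varepsilon_k^{-p}$.
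- **Weights.** Set $a_k=c_0\tau\,(n\varepsilon_k^{p+2})^{1/3}$, where $c_0$ is a small constant. Here $\tau=(\log n)^{-1/3}$ if $p=4$ and $\beta\in\mathbb N$, and $\tau=1$ otherwise.

**Theorem 4.** *With this tuning, the Chained Interpolation Estimator satisfies*
$$
\sup_P\sup_{f\in\mathcal F}\mathbb E\int\log\frac f{\hat q}\,dP\lesssim\rho_n .
$$
*Consequently $R_n\lesssim\rho_n$ and $\mathrm{Reg}_n\lesssim n\rho_n$ for all $n\ge2$.*

**Proof.** Put $\omega_k=(n\varepsilon_k^{p-1})^{-1/3}$. A direct computation gives
$$
\frac{\varepsilon_k}{a_k}=\frac{\omega_k}{c_0\tau},\qquad
\frac{a_kD_k}n=2^dc_0\tau\,\omega_k^2,\qquad
\frac{a_k^2D_k}n=2^dc_0^2\tau^2\,\varepsilon_k\omega_k .
\tag{8}
$$

*Part 1: the weights satisfy (4).* The $a_k$ decrease geometrically and $a_0\le c_0$, so $\sum_ka_k\lesssim c_0$.

If $p>1$, the $\omega_k$ increase geometrically, and $\omega_K\le(n\rho_n^{p-1})^{-1/3}\le1$ in each case of (1). If $p\le1$, then $\omega_k\le n^{-1/3}$ for all $k$. In both cases $\sum_{k\le K}\omega_k^2\lesssim1$. By (8), condition (4) holds once $c_0$ is small enough.

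*Part 2: applying Theorem 2.* Given $f\in\mathcal F$, choose $g\in\mathcal G$ with $\|u_f-u_g\|_\infty\le\gamma$. Lemma 3, applied to $u=u_f-u_g$, gives (7) with $\|e\|_\infty\lesssim\rho_n$. The net contributes
$$
\frac{\log|\mathcal G|}{n}\lesssim\frac{\gamma^{-p}}{n}\asymp\gamma^2\lesssim\rho_n .
$$
Since $\sum_{k\ge j}a_k\lesssim a_j$, Theorem 2 and (8) yield
$$
\mathbb E\int\log\frac f{\hat q}\,dP\lesssim\rho_n+\sum_{k=0}^K\frac{s_k^2}{a_k}+\tau^2\sum_{k=0}^K\varepsilon_k\omega_k,
\qquad\text{where}\quad\varepsilon_k\omega_k=n^{-1/3}\varepsilon_k^{(4-p)/3}.
\tag{9}
$$

Suppose first that $\tau=1$. Then $s_k^2/a_k\lesssim\varepsilon_k^2/a_k\asymp\varepsilon_k\omega_k$, so it remains to bound $\sum_k\varepsilon_k\omega_k$.

- If $p<4$, the sum is of the order of its first term, which is of order $\gamma^2$.
- If $p>4$, it is of the order of its last term, which is at most $\varepsilon_K$.
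- If $p=4$, it equals $(K+1)n^{-1/3}$.

In each case the sum is $O(\rho_n)$.

Suppose now that $p=4$ and $\beta\in\mathbb N$. Then $\tau n^{1/3}=1/\rho_n$, so $a_k=c_0\varepsilon_k^2/\rho_n\ge c_0\varepsilon_k$ for all $k\le K$. Hence $\|v_k\|_\infty/a_k\lesssim1$. Moreover, $\widetilde G_k$ has a Lebesgue density bounded by $1+L$. Therefore $s_k^2\lesssim\|v_k\|_2^2$, and Lemma 3 gives
$$
\sum_k\frac{s_k^2}{a_k}\lesssim\rho_n\sum_k\varepsilon_k^{-2}\|v_k\|_2^2\lesssim\rho_n .
$$
The last term of (9) equals $\tau^2(K+1)n^{-1/3}$, which is also $O(\rho_n)$.

*Part 3: conclusion.* The estimator uses $2n$ observations, and $\rho_n\asymp\rho_{2n}\asymp\rho_{2n+1}$. For small samples, the uniform density has excess risk at most $\log(1+L)$. This proves $R_n\lesssim\rho_n$. Running the estimator on the past observations at each round gives $\mathrm{Reg}_n\lesssim1+\sum_{t=2}^{n}\rho_t\lesssim n\rho_n$. ∎

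## 4 Matching lower bounds

**Theorem 5.** *For all sufficiently large $n$, we have $R_n\gtrsim\rho_n$ and $\mathrm{Reg}_n\gtrsim n\rho_n$. This remains true if $P$ is restricted to have a density bounded by $2$.*

### 4.1 Random wavelet perturbations of the uniform density

By Daubechies (1992), there is a compactly supported orthonormal wavelet on $\mathbb R$ of class $C^{\ell+2}$ whose moments of order at most $\ell$ vanish. Let $\psi$ be its $d$-fold tensor product. Put $\psi_{k,j}(x)=\psi(2^kx-j)$, and let $J_k$ be the set of $j\in\mathbb Z^d$ for which $\psi_{k,j}$ is supported in $\mathcal X$.

These functions are orthogonal, have integral zero, and satisfy $\|\psi_{k,j}\|_2^2=2^{-kd}$. We only use levels $k$ large enough that $2^{kd}/2\le|J_k|\le2^{kd}$. The supports at each level have bounded overlap. Hence there is a constant $C_0\ge1$ such that
$$
\Big\|\partial^\alpha\sum_{j\in J_k}c_j\psi_{k,j}\Big\|_\infty\le C_0\,2^{k|\alpha|}
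\qquad\text{whenever }\max_j|c_j|\le1\text{ and }|\alpha|\le\ell+2.
\tag{10}
$$
Write $\eta_k=2^{-k\beta}$, so that $2^{-kd}=\eta_k^p$.

Let $\mathcal K$ be a finite set of levels, with amplitudes $\Delta_k>0$ satisfying $C_0\sum_k\Delta_k\le1$. For independent uniform signs $\sigma=(\sigma_{k,j})$, let $P_\sigma$ have density $1+r_\sigma\in[0,2]$, where
$$
r_\sigma=\sum_{k\in\mathcal K}\Delta_k\sum_{j\in J_k}\sigma_{k,j}\psi_{k,j}.
$$

**Lemma 6.** *Suppose that for every $\sigma$ there is a function $w_\sigma$ with $1+w_\sigma\in\mathcal F$ and $\|w_\sigma\|_\infty\le1/2$. Then*
$$
\min\Big\{R_n,\frac{\mathrm{Reg}_n}n\Big\}\ge\mathbb E\big[\langle w_\sigma,r_\sigma\rangle-2\|w_\sigma\|_2^2\big]-2n\sum_{k\in\mathcal K}\Delta_k^4\eta_k^p .
$$
*The bound holds even if $P$ is restricted to the family $(P_\sigma)$.*

**Proof.** We have $\log(1+w)\ge w-w^2$ for $|w|\le1/2$, and $\int w_\sigma=0$. Therefore
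$$
\int\log(1+w_\sigma)\,dP_\sigma\ge\langle w_\sigma,r_\sigma\rangle-2\|w_\sigma\|_2^2 .
\tag{11}
$$

It remains to bound what an estimator can gain over the uniform density. Put $\Theta=\sum_k\Delta_k^4\eta_k^p$. Let $\bar f_N$ be the joint density of $N$ observations when $\sigma$ is random, and let $\sigma'$ be an independent copy of $\sigma$. For every density $q$ on $\mathcal X^N$, the Gibbs and Jensen inequalities give
$$
\mathbb E\log q(X_1,\dots,X_N)\le\int\bar f_N\log\bar f_N\le\log\int\bar f_N^2=\log\mathbb E\big(1+\langle r_\sigma,r_{\sigma'}\rangle\big)^N\le\frac{N^2\Theta}2 .
$$
For the last step, note that $\langle r_\sigma,r_{\sigma'}\rangle=\sum_{k,j}\Delta_k^22^{-kd}\sigma_{k,j}\sigma'_{k,j}$ is at least $-1$, and use $1+y\le e^y$ and $\cosh y\le e^{y^2/2}$.

For a sequential strategy, take $N=n$ and $q=\prod_t\hat q_t$. Its average gain per round is at most $n\Theta/2$.

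For an estimator $\hat q$ computed from $x_1,\dots,x_n$, take $N=2n$ and $q(x_1,\dots,x_{2n})=\prod_{t=n+1}^{2n}\hat q(x_t)$. This is a density on $\mathcal X^{2n}$, so $\mathbb E\int\log\hat q\,dP_\sigma\le2n\Theta$.

Subtracting either bound from the expectation of (11) proves the lemma. ∎

### 4.2 Proof of Theorem 5

*Part 1: a single level.* By (10), there is a constant $\theta>0$ with $\theta C_0\le1/2$ such that $1+4\theta\eta_k\sum_j\sigma_{k,j}\psi_{k,j}\in\mathcal F$ for all $k$ and $\sigma$. Take $\mathcal K=\{k\}$ and $w_\sigma=\theta\eta_k\sum_j\sigma_{k,j}\psi_{k,j}$. Suppose that
$$
4\theta\eta_k\le\Delta_k\le1/C_0,\qquad16\,n\Delta_k^3\eta_k^{p-1}\le\theta .
\tag{12}
$$
Then
$$
\langle w_\sigma,r_\sigma\rangle-2\|w_\sigma\|_2^2=|J_k|2^{-kd}\,\theta\eta_k(\Delta_k-2\theta\eta_k)\ge\theta\eta_k\Delta_k/4 ,
\tag{13}
$$
and Lemma 6 gives the lower bound $\theta\eta_k\Delta_k/8$. We use it twice, each time with the smallest $k$ that satisfies (12).

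- With $\Delta_k=4\theta\eta_k$, we get $\eta_k\asymp n^{-1/(p+2)}$ and a bound of order $n^{-2/(p+2)}$. Here every $P_\sigma$ has its density in $\mathcal F$.
- With $p>4$ and $\Delta_k=1/C_0$, we get $\eta_k\asymp n^{-1/(p-1)}$ and a bound of that order.

This proves the theorem for $p\ne4$.

*Part 2: many levels, when $p=4$.* Let $\mathcal K=\{k:n^{-1/3}\le\eta_k\le n^{-1/6}\}$ and $\Lambda=|\mathcal K|\asymp\log n$. For a new parameter $\theta\in(0,1]$, set
$$
\delta=c_1(\theta/n)^{1/3},\qquad\Delta_k=\delta/\eta_k .
$$
We take the constant $c_1$ small enough that $C_0\sum_k\Delta_k\le1$ and $c_1^3\le1/16$. Consider
$$
w_\sigma=\theta\sum_{k\in\mathcal K}\eta_k\sum_{j\in J_k}\chi_{k,j}\,\sigma_{k,j}\psi_{k,j},
$$
where the $\chi_{k,j}\in\{0,1\}$ may depend on $\sigma$ and satisfy $\mathbb P(\chi_{k,j}=1)\ge1/2$. By orthogonality,
$$
\mathbb E\langle w_\sigma,r_\sigma\rangle\ge\Lambda\theta\delta/4,\qquad\|w_\sigma\|_2^2\lesssim\theta^2n^{-1/3}.
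$$
Also $2n\sum_k\Delta_k^4\eta_k^4=2n\Lambda\delta^4\le\Lambda\theta\delta/8$. If $w_\sigma$ meets the conditions of Lemma 6, we thus obtain, for large $n$,
$$
\min\{R_n,\mathrm{Reg}_n/n\}\gtrsim\Lambda\,\theta^{4/3}n^{-1/3}.
\tag{14}
$$

By (10), $w_\sigma$ and its derivatives of order at most $\ell$ tend to zero uniformly as $n\to\infty$. It therefore suffices to bound the Hölder seminorm of the derivatives of order $\ell$ by $L/2$.

*Case $\beta\notin\mathbb N$.* Take all $\chi_{k,j}=1$. Since $0<\beta-\ell<1$, (10) gives, for $|\alpha|=\ell$,
$$
|\partial^\alpha w_\sigma(x)-\partial^\alpha w_\sigma(y)|\lesssim\theta\sum_k2^{-k(\beta-\ell)}\min\{1,2^k|x-y|\}\lesssim\theta|x-y|^{\beta-\ell}.
$$
A small constant $\theta$ is therefore admissible, and (14) is of order $n^{-1/3}\log n$.

*Case $\beta\in\mathbb N$.* Now $\ell=\beta-1$. It suffices to ensure that $|\nabla^\beta w_\sigma|\le L/2$ everywhere, where $\nabla^\beta$ is the vector of all derivatives of order $\beta$. Take $\theta=c_2\Lambda^{-1/2}$ for a small constant $c_2$. Let $w_{<k}$ be the contribution to $w_\sigma$ of the levels below $k$, and define recursively
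$$
\chi_{k,j}=1\iff|\nabla^\beta w_{<k}|\le L/4\ \text{ on the support of }\psi_{k,j}.
$$
By (10), adding a level changes $\nabla^\beta w_{<k}(x)$ by at most $C\theta$. It causes no change at points where $|\nabla^\beta w_{<k}(x)|>L/4$. Hence $|\nabla^\beta w_\sigma|\le L/4+C\theta\le L/2$.

It remains to check that $\mathbb P(\chi_{k,j}=1)\ge1/2$. Fix a point $x_0$ in the support of $\psi_{k,j}$. The indicators at each level depend only on the signs at lower levels. So $\nabla^\beta w_{<k}(x_0)$ is a sum of at most $\Lambda$ martingale differences, each of norm at most $C\theta$. Its second moment is at most $C^2c_2^2$. For small $c_2$, its norm is thus at most $L/8$ with probability at least $1/2$.

By (10), the derivatives of order $\beta+1$ of $w_{<k}$ are $O(\theta2^k)$. The support of $\psi_{k,j}$ has diameter $O(2^{-k})$. Hence $\nabla^\beta w_{<k}$ varies by at most $C\theta\le L/8$ on this support, which proves the claim. The bound (14) is now of order $\Lambda^{1/3}n^{-1/3}$. ∎

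### 4.3 Two complements

The first complement justifies Section 1.1 and the lower bounds in the last row of the table.

**Proposition 7.** *For all sufficiently large $n$, every estimator $\hat f$ with values in $\mathcal F$ satisfies*
$$
\sup_P\sup_{f\in\mathcal F}\mathbb E\int\log\frac{f}{\hat f}\,dP\gtrsim n^{-1/p}.
$$
*Moreover, with $q$ ranging over the densities on $\mathcal X^n$,*
$$
\Gamma_n=\inf_q\sup_{x_1,\dots,x_n}\sup_{f\in\mathcal F}\log\frac{\prod_tf(x_t)}{q(x_1,\dots,x_n)}\gtrsim n^{1-1/p}.
$$

The second describes the passage from the first row of the table to the second. Let $R_n(\Delta)$ be the minimax excess risk over the distributions $P$ with $\inf_{f\in\mathcal F}\mathrm{KL}(P,f)\le\Delta^2$. Rakhlin, Sridharan and Tsybakov (2017) introduced the analogous quantity for regression.

**Proposition 8.** *Let $p>4$. For all sufficiently large $n$, uniformly in $\Delta\in[0,1]$,*
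$$
R_n(\Delta)\asymp n^{-2/(p+2)}+\big(\Delta^{p-4}/n\big)^{1/(p-1)} .
$$

Both proofs are in Appendix B.

## Appendix A. An efficient estimator for Hölder classes

The net $\mathcal G$ has a cardinality exponential in a power of $n$. We now replace it with a standard local likelihood fit. The scales and weights remain those of Section 3.2.

Partition $\mathcal X$ into cubes $I$ of side $h_0$, with centers $x_I$. Let $\mathcal C$ be the convex set of functions that, on each cube $I$, have the form
$$
\sum_{|\alpha|\le\ell}c_{I,\alpha}\Big(\frac{x-x_I}{h_0}\Big)^\alpha,\qquad|c_{I,\alpha}|\le L_1 .
$$
Let $P_n'$ be the empirical measure of $X_{n+1},\dots,X_{2n}$, and set
$$
\hat u=\arg\max_{u\in\mathcal C}\Big\{\int u\,dP_n'-\int e^u\Big\},\qquad g=\frac{e^{\hat u}}{\int e^{\hat u}} .
$$

We also make the averaging operators record the cube. Let $I^+$ be the cube of side $2h_0$ concentric with $I$. Let $\nu$ be uniform on $\{(I,z):z\in I^+\}$, and put
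$$
\kappa_k\big(x,(I,z)\big)=2^dh_k^{-d}\,\mathbb 1\{x\in I,\ |z-x|_\infty\le h_k/2\}.
$$
The resolutions are unchanged. The output is the single density $\hat q_g$ given by (5).

Computing $g$ amounts to $h_0^{-d}=O(n)$ separate concave problems, each in a fixed number of variables. Evaluating $\hat q_g$ involves $O(\log n)$ kernel sums whose terms are integrals in fixed dimension.

**Proposition 9.** *This estimator satisfies $\sup_P\sup_{f\in\mathcal F}\mathbb E\int\log(f/\hat q_g)\,dP\lesssim\rho_n$.*

**Proof.** *Part 1: coarse scale.* Let $T_I$ be the Taylor polynomial of degree $\ell$ of $u_f$ at $x_I$, and let $\bar u\in\mathcal C$ equal $T_I$ on each $I$. Put $u=\log f-\bar u$ and $\phi=\hat u-\bar u$. Then $\|u\|_\infty\lesssim\gamma$.

The class $\mathcal C$ is uniformly bounded, so the objective is strongly concave on it in $L^2$. The optimality of $\hat u$ gives
$$
-\int\phi\,dP_n'\le\int e^{\bar u}-\int e^{\hat u}-c\|\phi\|_2^2 .
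$$
We also have
$$
\log\frac fg=u-\phi+\log\int e^{\hat u}\le u-\phi+\int e^{\hat u}-1,
\qquad
\int e^{\bar u}=\int fe^{-u}\le1-\int uf+C\gamma^2 .
$$
Combining these three inequalities yields
$$
\int\log\frac fg\,dP-\int u\,d(P-G)\le\int u\,(g-f)+\int\phi\,d(P_n'-P)-c\|\phi\|_2^2+C\gamma^2 .
\tag{15}
$$

Since $\|g-f\|_1\le2\|e^{\hat u}-f\|_1\lesssim\|\phi\|_2+\gamma$, the first term on the right is at most $C\gamma(\|\phi\|_2+\gamma)$.

For the second term, let $(\varphi_i)$ be an $L^2$-orthonormal basis of the piecewise polynomials of degree at most $\ell$. The term is at most $\xi\|\phi\|_2$, where $\xi^2=\sum_i\big(\int\varphi_i\,d(P_n'-P)\big)^2$. By scaling, $\sum_i\varphi_i^2\lesssim h_0^{-d}$ pointwise. Hence $\mathbb E\xi^2\lesssim h_0^{-d}/n\asymp\gamma^2$ for every $P$.

Maximizing over $\|\phi\|_2$ shows that the right-hand side of (15) is at most $C(\xi^2+\gamma^2)$. Its expectation is therefore at most $C\gamma^2$.

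*Part 2: fine scales.* On each cube $I$ we have $u=u_f-T_I$. With the operators of Appendix B.1, set
$$
v_0(I,\cdot)=\pi(S_{h_0})(u_f-T_I),\qquad v_k(I,\cdot)=V_{h_k}u_f\quad(k\ge1).
$$
The operators $V_h$ and $(\mathrm{Id}-S_h)^m$ annihilate $T_I$. So (16) gives $u=\sum_{k\le K}A_kv_k+e$ on $\mathcal X$, with $\|e\|_\infty\lesssim\varepsilon_K$.

Taylor's formula gives $|v_0(I,\cdot)|\lesssim\gamma$ on $I^+$. For $k\ge1$ the bounds of Lemma 3 apply, since their proof does not use the assumption on the sup norm. The density $g$ is bounded by a constant and the cubes $I^+$ have bounded overlap. Hence $\int v_k^2\,d\widetilde G_k\lesssim\|V_{h_k}u_f\|_2^2$ for $k\ge1$.

Apply Theorem 1 conditionally on $X_{n+1},\dots,X_{2n}$, and bound its error terms as in the proof of Theorem 4. This gives
$$
\mathbb E\int\log\frac{\hat q_g}g\,dP\ge\mathbb E\int u\,d(P-G)-C\rho_n .
$$
Together with Part 1, this proves the proposition. ∎

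## Appendix B. Deferred proofs

### B.1 Proof of Lemma 3

Let $m=\lfloor\beta\rfloor+1$ and $\pi(y)=\sum_{i=0}^{m-1}(1-y)^i$, so that $y\,\pi(y)=1-(1-y)^m$. Let $E_h$ be the average of the $2^d$ translations by $(\pm h/2,\dots,\pm h/2)$. Then $S_{2h}=S_hE_h$. Define
$$
V_h=\pi(S_h)-E_h\,\pi(S_{2h}),\qquad\text{so that}\qquad S_hV_h=(\mathrm{Id}-S_{2h})^m-(\mathrm{Id}-S_h)^m .
$$
Set $v_0=\pi(S_{h_0})u$, and $v_k=V_{h_k}u$ for $k\ge1$. The sum telescopes:
$$
u-\sum_{k=0}^KS_{h_k}v_k=(\mathrm{Id}-S_{h_K})^mu .
\tag{16}
$$

The operator $\mathrm{Id}-S_h$ annihilates constants and lowers the degree of every other polynomial. Hence $(\mathrm{Id}-S_h)^m$ annihilates the polynomials of degree less than $m$, and $S_h$ is injective on polynomials. Since $V_h$ maps polynomials to polynomials, it too annihilates those of degree less than $m$.

Each of $V_h$ and $(\mathrm{Id}-S_h)^m$ is the convolution with the $h$-dilate of a fixed, compactly supported, finite signed measure. Subtract from $u$ its Taylor polynomial of degree $\ell<m$ at the point of evaluation. This shows that
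$$
\|V_hu\|_\infty+\|(\mathrm{Id}-S_h)^mu\|_\infty\lesssim h^\beta\|u\|_\beta .
$$
Also $\|v_0\|_\infty\le2^m\|u\|_\infty\le2^m\varepsilon_0$. This proves the first two bounds.

Now let $\beta$ be an integer. The measure that defines $V_1$ has vanishing moments of all orders less than $m$. Its Fourier transform at $\xi$ is therefore at most $C\min\{1,|\xi|^m\}$ in modulus. Since $m>\beta$, Plancherel's theorem gives
$$
\sum_{k\ge1}h_k^{-2\beta}\|v_k\|_2^2\lesssim\int|\widehat u(\xi)|^2\sum_{k\ge1}h_k^{-2\beta}\min\{1,|h_k\xi|^{2m}\}\,d\xi\lesssim\int|\xi|^{2\beta}|\widehat u(\xi)|^2\,d\xi ,
$$
where $\widehat u$ is the Fourier transform of $u$. The last integral is bounded by a constant, because the weak derivatives of $u$ of order $\beta$ are bounded by $2L_1$ and supported in $[-1,2]^d$. Finally, $v_0$ is supported in a fixed bounded set, so $\|v_0\|_2\lesssim\varepsilon_0$. ∎

### B.2 Proof of Proposition 7

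We use the single-level construction of Section 4.2 with $\Delta_k=1/C_0$. Let $k$ be the smallest integer with $2^{kd}\ge C_1n$, for a large constant $C_1$. Then $\eta_k\asymp n^{-1/p}$. For large $n$ we have $4\theta\eta_k\le\Delta_k$, which is all that (13) requires. By (11) and (13),
$$
\sup_{f\in\mathcal F}\int\log f\,dP_\sigma\ge\theta\eta_k\Delta_k/4 .
$$

Let $\hat f\in\mathcal F$. Jensen's inequality gives $\int\log\hat f\le0$. The vanishing moments of $\psi$ give $|\langle\log\hat f,\psi_{k,j}\rangle|\lesssim\eta_k2^{-kd}$.

If no observation falls in the support of $\psi_{k,j}$, the likelihood does not depend on $\sigma_{k,j}$, whose posterior mean is then zero. The opposite event has probability $O(n2^{-kd})$. Therefore
$$
\mathbb E\int\log\hat f\,dP_\sigma\le\Delta_k\sum_{j\in J_k}\mathbb E\big[\sigma_{k,j}\langle\log\hat f,\psi_{k,j}\rangle\big]\le C\eta_k\Delta_k/C_1 ,
$$
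with $C$ independent of $C_1$. Taking $C_1$ large proves the first claim.

For the second claim, draw $X_1,\dots,X_n$ uniformly, so that $\mathbb E\log q(X_1,\dots,X_n)\le0$ for every density $q$. Put $Y_j=\sum_t\psi_{k,j}(X_t)$, and choose $f=1+w_\sigma$ with $\sigma_{k,j}$ equal to the sign of $Y_j$. Then
$$
\sum_t\log f(X_t)\ge\theta\eta_k\sum_j|Y_j|-Cn\eta_k^2 .
$$
For $C_1$ large, the support of $\psi_{k,j}$ has volume at most $1/(2n)$. Restricting to the event that it contains exactly one point gives
$$
\mathbb E|Y_j|\ge\frac n2\,2^{-kd}\int|\psi| .
$$
Hence $\Gamma_n\ge cn\eta_k-Cn\eta_k^2\gtrsim n^{1-1/p}$. ∎

### B.3 Proof of Proposition 8

*Upper bound.* Since $R_n(\Delta)$ is nondecreasing in $\Delta$, we may assume that $\Delta\ge n^{-1/(p+2)}$. Put $\alpha=(n\Delta^3)^{-1/(p-1)}$, so that $\rho_n\le\alpha\lesssim\gamma$.

Use the tuning of Section 3.2, but let $K$ be the last index with $\varepsilon_K\ge\alpha$, or $K=0$ if there is none. This does not increase $K$, so (4) still holds. We have $\varepsilon_K\asymp\alpha$ and $\omega_K\asymp\Delta$.

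It suffices to consider the $f\in\mathcal F$ with $\mathrm{KL}(P,f)\le2\Delta^2$. For such $f$ and its net point $g$, Pinsker's inequality gives $\|P-G\|_1\lesssim\Delta+\gamma\lesssim\Delta$. As in the proof of Theorem 4, Theorem 2 now bounds the excess risk by a constant times
$$
\gamma^2+\varepsilon_K\omega_K+\varepsilon_K\Delta\asymp\gamma^2+\alpha\Delta .
$$
Finally, $\alpha\Delta=(\Delta^{p-4}/n)^{1/(p-1)}$.

*Lower bound.* The first choice of amplitude in Part 1 of Section 4.2 uses only well-specified distributions. It gives $R_n(\Delta)\gtrsim n^{-2/(p+2)}$ for every $\Delta$. This suffices when $\Delta\le C_2n^{-1/(p+2)}$, for any fixed constant $C_2$.

For larger $\Delta$, take $\Delta_k=\Delta/C_0$, and let $k$ be the smallest level that satisfies the second condition in (12). Then $\eta_k\asymp(n\Delta^3)^{-1/(p-1)}$, and the first condition in (12) holds if $C_2$ is large enough. The divergence from $P_\sigma$ to the uniform density is at most $\|r_\sigma\|_2^2\le\Delta^2$. Lemma 6 therefore gives
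$$
R_n(\Delta)\gtrsim\eta_k\Delta\asymp\big(\Delta^{p-4}/n\big)^{1/(p-1)} .\qquad∎
$$
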